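# Optimal Competitive Ratios for Colocated Model Retraining and Inference at the Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server that hosts a drifting model must divide its resources between serving requests and retraining. Cai, Zhou and Huang formulated this as an online problem and proposed the algorithm ORRIC. Its proved competitive ratio is below $2\rho$, where $\rho$ is the fraction of accuracy that survives without retraining, so the guarantee vanishes under severe drift. We propose MixRIC, which has the same linear running time per slot and is $1/4$-competitive on every instance. No online algorithm achieves a larger constant. More generally, we determine the optimal competitive ratio for every known $\rho$ and every ratio $a$ between the worst and best inference profits. It equals $\frac{(1-a\rho)^2}{4(1-a)(1-\rho)}$ if $2\max\{a,\rho\}<1+a\rho$, and $\max\{a,\rho\}$ otherwise. A deterministic version attains the same ratios as the horizon grows. One setting of MixRIC is deterministic, uses only ORRIC's inputs, and strictly improves ORRIC's guarantee for all parameter values.

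## I. Introduction

Models deployed at the edge lose accuracy as their input drifts. Systems such as Ekya [2] and RECL [3] respond by retraining the model while it remains in service. When the two tasks share a server, retraining buys future accuracy at the expense of current accuracy.

Cai, Zhou and Huang [1] turned this trade-off into an online optimization problem. Their main theorem shows that ORRIC has competitive ratio

$$c_{\rm O}=(1+\ell a d^2)\,\rho .$$

Here $\ell\le 1-\rho$ is a lower bound on the slope of the normalized learning curve, and $d\le1$ is the ratio between the smallest and largest data volumes. To our knowledge, this is still the best guarantee for the problem, and no limit on arbitrary online algorithms has been proved.

A scheduler that never retrains already has ratio $\rho$. Thus $c_{\rm O}$ is within a factor of two of that baseline, and it is weakest when retraining matters most. This leads to the question we study:

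*What fraction of the offline accuracy can an online scheduler guarantee, however severe the drift?*

Our contributions are as follows.

1. We design MixRIC (Section IV). Using only ORRIC's inputs, one setting strictly improves $c_{\rm O}$ for all parameters, and another has ratio at least $(1+a)(1+c_{\rm O})/4>1/4$. If $\rho$ is also known, a single setting gives both guarantees (Theorem 1, Corollary 1).
2. We remove the randomness at a cost of $O(\log T/T)$ in the ratio over $T$ slots, for fixed system parameters (Theorem 2).
3. We prove matching impossibility results for all randomized algorithms. They determine the optimal ratio as a function of $(\rho,a)$, and also as a function of $(\rho,\ell,d)$ (Theorem 3, Corollary 2). A further bound applies when all four parameters are fixed (Theorem 4).
4. We show that the true ratio of ORRIC can be arbitrarily close to zero, so a new algorithm is necessary (Theorem 5).

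## II. Background and Related Works

### A. Resource Allocation for Retraining

The closest work is [1], whose model we use unchanged. We also reuse three of its tools: an affine upper bound on the learning curve, harmonic weights on retraining, and a linear-time scan of the configurations.

Other studies use different models. Tian et al. [4] decide when to update a model, with and without accounting for training cost. Ai et al. [5] optimize retraining and inference in edge networks with digital twins. Beytur et al. [6] allocate a training budget when concept durations are stochastic. Their guarantees concern objectives other than the one studied here.

### B. Randomization and Rounding in Online Algorithms

Feige, Mirrokni and Vondrák [7] showed that a uniformly random set is a $1/4$-approximation for unconstrained nonnegative submodular maximization. Our independent coins follow that idea, and Lemma 4 uses an elementary case of their sampling inequality.

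Buchbinder, Feldman and Schwartz [8] proved that $1/4$ is optimal for the online version of that problem without preemption. Their theorem does not cover our problem, where a hard instance must arise from fixed configuration lists, a scalar budget and a running average.

Our hard instances raise the stakes geometrically and stop at an unknown time, a device familiar from online search [9]. Our deterministic rule is a simple form of prefix-discrepancy rounding, as studied in the chairman assignment problem [10], [11].

## III. System Model and Problem Formulation

We restate the model of [1]. We rescale so that the largest retraining profit, the largest inference profit and the best accuracy all equal $1$. This does not affect competitive ratios.

**Table I. Parameters in the notation of [1].**

| Symbol | Value | Meaning |
|---|---|---|
| $\rho$ | $f(0)/f(A^T_{\max})$ | accuracy left without retraining |
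| $a$ | $A^I_{\min}/A^I_{\max}$ | smallest inference profit |
| $d$ | $D_{\min}/D_{\max}$ | uniformity of data volumes |
| $\ell$ | $LA^T_{\max}/f(A^T_{\max})$ | known lower bound on the slope |

Throughout, $b=1-a$ and $r=\rho/(1-\ell)$.

### A. Resource Allocation Model

There are $M$ retraining configurations, with profits $A_i^T\in[0,1]$ and per-sample costs $C_i^T$. One of them has zero profit and zero cost. There are $N$ inference configurations, with profits $A_j^I\in[a,1]$ and costs $C_j^I$, where $a>0$. Within each list, a higher cost gives a higher profit.

Slot $t\in\{1,\dots,T\}$ reveals a data volume $D_t\in[D_{\min},D_{\max}]$, where $D_{\min}>0$, and a per-sample budget $U_t$. The scheduler then picks a pair of profits $(x_t,y_t)$ from the nonempty set

$$\mathcal F_t=\{(A_i^T,A_j^I): C_i^T+C_j^I\le U_t\}.$$

### B. Long-term Accuracy Model

Let $S_t=\sum_{\tau\le t}D_\tau$. The *state* of a retraining sequence $(x_t)$ is

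$$z_1=0,\qquad z_t=\frac{1}{S_{t-1}}\sum_{\tau<t}D_\tau x_\tau\quad(t\ge2).$$

The problem is

$$\max_{(x_t,y_t)\in\mathcal F_t}\quad P=\sum_{t=1}^T D_t\,y_t\,f(z_t).\tag{P}$$

**Assumption 1.** *The function $f$ is increasing, concave and $C^1$ on $[0,1]$, with $f(0)=\rho>0$, $f(1)=1$ and $f'(1)\ge\ell>0$.*

Concavity gives $\ell\le1-\rho$, and hence $r\le1$.

As in [1], an online algorithm knows the two lists, $T$, $D_{\min}$, $D_{\max}$ and $\ell$. It does not know $f$ or future slots, and it does not observe its accuracy. We call it *drift-aware* if it is also told $\rho$, which [1] does not assume. The input is fixed before any random choices are made.

We write $(x_t^*,y_t^*)$ for an optimal offline solution, $z_t^*$ for its state and $P^*$ for its value.

### C. Existing Approaches

Let $h_t=\sum_{s=t}^{T-1}1/s$ and $\alpha=\ell ad^2$. ORRIC maximizes $\ell ad\,h_tx+W_ty$ over $\mathcal F_t$, where $W_1=1-\ell$ and $W_t=1$ for $t>1$.

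Theorem 4 of [1] gives it the ratios $c_{\rm O}=(1+\alpha)\rho$ and $\rho/(1-\alpha\rho)$. Since $\alpha\le1-\rho$, we have $(1+\alpha)(1-\alpha\rho)\ge1$. The first ratio is therefore the larger, and we compare against it.

## IV. Algorithm Design

The design has three steps. (i) In each slot we compute two candidates, one favoring inference and one favoring retraining. (ii) We show that a surrogate built from the two candidate sequences is large compared with $P^*$ (Lemma 3). (iii) We alternate between the candidates so as to collect a fixed fraction of the surrogate (Lemma 4).

### A. A Surrogate for the Target Function of (P)

Fix a *retraining rate* $p\in[0,1]$ and a *drift estimate* $\delta\in[0,1-\rho]$. The choices $\delta=0$ and $\delta=\ell$ are always valid and need no knowledge of $\rho$. Put

$$q=1-p,\qquad \beta=\frac{ad^2\delta}{1-q\delta},\qquad \theta=\frac{q\beta}{d},\qquad \kappa=\min\Big\{\frac1{1-\ell},\,1+\beta\Big\}.$$

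The *serving candidate* $(\hat x_t,\hat y_t)$ maximizes $y+\theta h_tx$ over $\mathcal F_t$, with ties broken by a fixed rule. The *retraining candidate* uses the largest feasible retraining profit $X_t$, together with the best inference configuration that still fits.

Let $\hat z_t$ and $Z_t$ be the states of the sequences $(\hat x_t)$ and $(X_t)$. The surrogate is

$$R=\sum_t D_t\hat y_tu_t,\qquad u_t=qf(\hat z_t)+pf(Z_t).$$

It depends only on the input and appears only in the analysis.

**Lemma 1.** *For $z\in[0,1]$, we have $\rho+\delta z\le f(z)\le1-\ell+\ell z$.*

*Proof.* The function lies above its chord $\rho+(1-\rho)z$. It lies below its tangent at $1$, whose slope is at least $\ell$. (The upper bound is Lemma 1 of [1].) ∎

**Lemma 2.** *Every nonnegative sequence $(x_t)$ with state $(z_t)$ satisfies*

$$d\sum_tD_th_tx_t\le\sum_tD_tz_t\le\frac1d\sum_tD_th_tx_t .$$

*Proof.* Exchanging sums gives $\sum_tD_tz_t=\sum_\tau D_\tau x_\tau\sum_{t>\tau}D_t/S_{t-1}$. Each $D_t/S_{t-1}$ lies between $d/(t-1)$ and $1/(d(t-1))$. ∎

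**Lemma 3.** $R\ge(p+q\kappa\rho)P^*$.

*Proof.* Let $w_t=q\rho+pf(z_t^*)$. Then

$$\rho\le w_t\le q\rho+p\le1-q\delta,\qquad\text{so}\qquad\theta w_t\le qad\delta .$$

Since $Z_t\ge z_t^*$, Lemma 1 gives $u_t\ge w_t+q\delta\hat z_t$. Therefore

$$
\begin{aligned}
R&\ge\sum_tD_tw_t\hat y_t+qad\delta\sum_tD_th_t\hat x_t &&(\hat y_t\ge a,\ \text{Lemma 2})\\
&\ge\sum_tD_tw_t(\hat y_t+\theta h_t\hat x_t) &&(\theta w_t\le qad\delta)\\
&\ge\sum_tD_tw_t(y_t^*+\theta h_tx_t^*) &&(\text{choice of }\hat x_t,\hat y_t)\\
&\ge\sum_tD_tw_ty_t^*+q\rho\beta\sum_tD_tz_t^* &&(w_t\ge\rho,\ \text{Lemma 2})\\
&\ge\sum_tD_ty_t^*\big[pf(z_t^*)+q\rho(1+\beta z_t^*)\big] &&(y_t^*\le1).
\end{aligned}
$$

The affine inequality $1+\beta z\ge\kappa(1-\ell+\ell z)$ holds at $z=0$ and $z=1$, hence on $[0,1]$. By Lemma 1, $1+\beta z_t^*\ge\kappa f(z_t^*)$. Substituting this in the last line proves the claim. ∎

### B. Mixed Retraining and Inference Co-location

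MixRIC plays the retraining candidate at rate $p$. The randomized version tosses a coin in each slot. The deterministic version keeps a counter, initially zero, for each of the at most $M^2N$ possible triples $(X_t,\hat x_t,\hat y_t)$.

> **Algorithm 1: MixRIC$(p,\delta)$ in slot $t$**
>
> 1. Compute the serving candidate and the retraining candidate.
> 2. Choose $\xi_t\in\{0,1\}$.
>    - *Randomized:* set $\xi_t=1$ with probability $p$, independently of other slots.
>    - *Deterministic:* let $\Delta$ be the counter of $(X_t,\hat x_t,\hat y_t)$. Set $\xi_t=1$ if and only if $\Delta<pD_t$. Then add $(\xi_t-p)D_t$ to $\Delta$.
> 3. Play the retraining candidate if $\xi_t=1$, and the serving candidate otherwise.

Algorithm 1 of [1] maximizes a nonnegative linear score over $\mathcal F_t$ in $O(M+N)$ time. Hence MixRIC also takes $O(M+N)$ time per slot.

Every inference profit is at least $a\ge a\hat y_t$, so both versions satisfy

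$$y_t\ge(1-b\xi_t)\hat y_t,\qquad x_t=\hat x_t+\xi_t(X_t-\hat x_t).\tag{1}$$

**Lemma 4.** *The randomized version satisfies $\mathbb E[y_tf(z_t)]\ge(1-bp)\hat y_tu_t$ in every slot.*

*Proof.* By (1), $z_t$ lies in $[\hat z_t,Z_t]$ and has mean $q\hat z_t+pZ_t$. On this interval $f$ lies above its chord, so $\mathbb Ef(z_t)\ge u_t$. Also by (1), $\mathbb Ey_t\ge(1-bp)\hat y_t$. The two factors are independent, because $y_t$ depends only on $\xi_t$ and $z_t$ only on earlier coins. ∎

## V. Performance Analysis

**Definition 1.** *An algorithm is $c$-competitive on a class of instances if $\mathbb E[P]\ge cP^*$ throughout the class. Its **tight ratio** is the infimum of $\mathbb E[P]/P^*$ over the class.*

Define

$$\phi_{\rho,a}(p)=(1-p+pa)\big(p+(1-p)\rho\big),\qquad\Gamma(\rho,a)=\max_{0\le p\le1}\phi_{\rho,a}(p).$$

The function $\phi$ is concave in $p$ and nondecreasing in $\rho$ and $a$. For $\rho,a<1$, its maximizer is $\frac{1-2\rho+a\rho}{2(1-a)(1-\rho)}$, clipped to $[0,1]$. Hence

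$$\Gamma(\rho,a)=\begin{cases}\dfrac{(1-a\rho)^2}{4(1-a)(1-\rho)}&\text{if }2\max\{a,\rho\}<1+a\rho,\\[2mm]\max\{a,\rho\}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For every horizon, randomized MixRIC$(p,\delta)$ has competitive ratio*

$$c(p,\delta)=(1-p+pa)\big(p+(1-p)\kappa\rho\big)\ \ge\ \phi_{\rho,a}(p).$$

*Proof.* Lemma 4 gives $\mathbb E[P]\ge(1-bp)R$. Now apply Lemma 3 and note that $\kappa\ge1$. ∎

**Corollary 1.** *The following hold for all parameter values.*

1. *MixRIC$(0,\ell)$ is deterministic and has ratio $\big(1+\frac{\alpha}{1-\ell}\big)\rho>c_{\rm O}$.*
2. *MixRIC$(\frac12,\ell)$ has ratio at least $(1+a)(1+c_{\rm O})/4>1/4$.*
3. *With $\delta=1-\rho$ and the best $p$, MixRIC has ratio at least*
$$\max\Big\{\Gamma(c_{\rm O},a),\ \min\{r,\ \rho+ad^2(1-\rho)\}\Big\}>\max\{c_{\rm O},1/4\}.$$

*Only the third setting requires knowledge of $\rho$.*

*Proof.* For $p=0$ and $\delta=\ell$, we have $\beta=\alpha/(1-\ell)\le\ell/(1-\ell)$, so $\kappa=1+\beta$. This gives item 1.

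Whenever $\delta\ge\ell$, we have $\kappa\ge1+\alpha$, so $c(p,\delta)\ge\phi_{c_{\rm O},a}(p)$. This gives item 2 and the first term of item 3. The second term is $c(0,1-\rho)$, which is at least $c(0,\ell)>c_{\rm O}$. ∎

**Remark.** Sliding windows, discounted histories and time-varying curves are left open in [1]. MixRIC$(p,0)$ handles all three. Let $z_t\in[0,1]$ be any nonnegative combination of past retraining profits, with weights independent of the decisions. Let each $f_t$ be positive, increasing and concave, with $f_t(0)\ge\rho f_t(1)$.

The proof of Lemma 4 is unchanged. Since $\theta=0$, we have $\hat y_t\ge y_t^*$. Also $u_t\ge qf_t(0)+pf_t(z_t^*)\ge(p+q\rho)f_t(z_t^*)$. So the ratio $\phi_{\rho,a}(p)$ holds in each slot separately.

**Theorem 2.** *Deterministic MixRIC$(p,\delta)$ has competitive ratio*

$$c(p,\delta)-\frac{M^2N\,\big(1+\ln(T/d)\big)}{a\rho d\,T}.$$

The proof is in Appendix A. We next bound what any online algorithm can achieve. Let $\Lambda_n=\sum_{k=1}^n\frac1{k+1}$, which tends to infinity with $n$.

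**Theorem 3.** *Let $n\ge2$, $0<\rho<1$ and $0<\ell\le1-\rho$.*

*(a) There are configuration lists, depending only on $n$, with the following property. For every $T\ge n$, every $d$ and every randomized online algorithm, there is a $p\in[0,1]$ such that the tight ratio on these lists is at most $\phi_{\rho,0}(p)+4/\Lambda_n$. This holds even if the algorithm is told $f$. If it is told neither $f$ nor $\rho$, the same $p$ works for all $\rho\in(0,1-\ell]$.*

*(b) For every $a\in(0,1)$, there are lists with smallest inference profit $a$, a horizon and a value of $d$ on which every randomized drift-aware algorithm has tight ratio at most $\Gamma(r,a)+4/\Lambda_n$.*

The proof is in Appendices B and C.

**Corollary 2 (optimal ratios).** *Among randomized drift-aware algorithms, the best competitive ratio is exactly:*

1. *$\Gamma(\rho,a)$ on the instances with given $\rho,a\in(0,1)$;*
2. *$\Gamma(\rho,0)$ on the instances with given $\rho,\ell,d$, that is, $\frac1{4(1-\rho)}$ for $\rho\le\frac12$ and $\rho$ for $\rho\ge\frac12$;*
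3. *$1/4$ on all instances.*

*MixRIC attains each value, and it attains the third without knowing $\rho$.*

*Proof.* Theorem 1 gives attainability. For optimality in item 1, let $n\to\infty$ and $\ell\to0$ in Theorem 3(b), and use the continuity of $\Gamma$. For item 2, let $n\to\infty$ in Theorem 3(a). For item 3, also let $\rho\to0$. ∎

**Insight.** The lists in Theorem 3(a) do not depend on $T$. Together with Theorem 2, this shows that $\Gamma(\rho,0)$ is also the optimal deterministic ratio when $T\to\infty$ for each fixed pair of lists.

Theorem 3(a) also describes the price of not knowing $\rho$. Let $n\to\infty$ and take a convergent subsequence of the values $p$. For fixed $\ell$, the guarantee of any such algorithm over all lists is then matched, for all $\rho$ at once, by MixRIC with one fixed rate.

The hard instances above use a small $a$ or a small $d$. The next bound needs neither.

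**Theorem 4.** *Fix any admissible $\rho,\ell,d$, any $a<1$ and any $T\ge2$. On the instances with these parameters, every randomized drift-aware algorithm has tight ratio at most*

$$\bar c+\frac{2}{r(T-1)},\qquad\text{where }\ \bar c=1-\frac{(1-a)(1-r)}{(1-a)+(1-r)}.$$

The proof is in Appendix D.

**Insight.** Suppose $\ell$ is small enough that $r\le\rho+ad^2(1-\rho)$. MixRIC with $\delta=1-\rho$ and $p\in\{0,1\}$ then attains $\max\{a,r\}$. Its loss $\min\{1-a,1-r\}$ is at most twice the loss $1-\bar c$ that is unavoidable as $T\to\infty$. Moreover, $\bar c-r\le(1-r)^2/(1-a)$. So for fixed $a$ and mild drift, the ratio $r$ is optimal up to a second-order term.

**Theorem 5.** *For all $\rho,a\in(0,1)$, there are instances with $M=N=2$ and constant data volume on which ORRIC satisfies*

$$\limsup_{T\to\infty}\frac{P}{P^*}\le4\Big(\rho+\frac{e^{1-1/a}}{a}\Big).$$

The proof is in Appendix E.

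**Insight.** The bound tends to zero with $\rho$ and $a$, so no sharper analysis can give ORRIC a constant ratio. At $\rho=0.01$ and $a=0.1$, the bound is below $0.045$, while MixRIC$(\frac12,\ell)$ guarantees more than $0.277$.

## VI. Numerical Comparison

Table II evaluates the proved formulas at $d=1$. It does not report new experiments. The last two rows use the CIFAR-10-C measurements of [1], taking $a=44.93/79.57$ and $\ell=0.01/0.7957$. We estimate $\rho$ from the accuracy of the student model without retraining.

**Table II. Competitive ratios, rounded.**

| $\rho$ | $a$ | $\ell$ | ORRIC, $c_{\rm O}$ | MixRIC, $\max_pc(p,1-\rho)$ | Upper bound $\bar c$ |
|---|---|---|---|---|---|
| 0.1 | 0.1 | 0.01 | 0.100 | 0.303 | 0.550 |
| 0.3 | 0.5 | 0.01 | 0.302 | 0.516 | 0.709 |
| 0.6 | 0.6 | 0.25 | 0.690 | 0.800 | 0.867 |
| 0.597 (contrast) | 0.565 | 0.013 | 0.601 | 0.630 | 0.793 |
| 0.788 (fog) | 0.565 | 0.013 | 0.794 | 0.799 | 0.862 |

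The gain is large when the drift is severe or the slope bound is informative. It is small in the last row, where Theorem 4 also leaves limited room.

## VII. Conclusion

Online colocation of retraining and inference admits a constant competitive ratio, and the best constant is $1/4$. For given drift $\rho$ and inference range $a$, the optimal ratio is $\Gamma(\rho,a)$, and a linear-time algorithm attains it.

Two questions remain open. When all four parameters are fixed, Theorems 1 and 4 do not coincide, and we do not know the exact ratio. Also, Theorems 3(b) and 4 assume that accuracy is not observed, so feedback might improve on them. Feedback cannot improve on $\Gamma(\rho,0)$ or $1/4$, because Theorem 3(a) allows $f$ to be known.

## Appendix

### A. Proof of Theorem 2

Every counter stays in $[0,D_{\max}]$. Indeed, if $\Delta<pD_t$, the new value is $\Delta+qD_t\in[0,D_t)$. Otherwise it is $\Delta-pD_t\in[0,\Delta]$.

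*Retraining.* For $t\ge2$, equation (1) gives

$$S_{t-1}\big(z_t-q\hat z_t-pZ_t\big)=\sum_{\tau<t}D_\tau(\xi_\tau-p)(X_\tau-\hat x_\tau).$$

Group the terms by their triple $(X,\hat x,\hat y)$. Each group sums to $X-\hat x\ge0$ times its counter, so the right side is nonnegative. Monotonicity and concavity now give $f(z_t)\ge u_t$. This also holds for $t=1$, where both sides equal $\rho$.

*Inference.* Let $E_t=\sum_{\tau\le t}D_\tau\hat y_\tau(\xi_\tau-p)$, with $E_0=0$. The same grouping gives $0\le E_t\le M^2ND_{\max}$. By (1),

$$P\ge\sum_tD_t(1-b\xi_t)\hat y_tu_t=(1-bp)R-b\sum_tu_t(E_t-E_{t-1}).$$

*The error term.* For $t\ge2$, put $\lambda=S_{t-1}/S_t$. Every state satisfies $z_{t+1}\ge\lambda z_t$. Concavity and $f(0)\ge0$ give $f(\lambda z)\ge\lambda f(z)$. Hence $u_{t+1}\ge\lambda u_t$. Since $u_t\le1$,

$$u_t-u_{t+1}\le1-\lambda\le\ln(S_t/S_{t-1}).$$

Also $u_1=\rho\le u_2$ and $S_T/S_1\le T/d$. Summation by parts yields

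$$\sum_tu_t(E_t-E_{t-1})=u_TE_T+\sum_{t<T}E_t(u_t-u_{t+1})\le M^2ND_{\max}\big(1+\ln(T/d)\big).$$

The theorem follows from Lemma 3 and $P^*\ge a\rho D_{\min}T$. ∎

### B. Tools for the Impossibility Results

**Lists.** Fix an integer $m_0\ge1$, and let the cheapest inference configuration cost $1$. An *upgrade* is any other inference configuration or any nonzero retraining configuration. An upgrade of *level* $j\ge1$ costs $m_0+j$ more than the cheapest configuration in its list.

A slot of *level* $k\in\{0,\dots,m_0\}$ has budget $U_t=1+m_0+k$. It affords any single upgrade of level at most $k$. It never affords a retraining upgrade and an inference upgrade together. An upgrade of level $m_0+1$ is never affordable. In each construction below, profits increase with level, as the model requires.

**Curves.** Let $F_\rho(z)=\rho+(1-\rho)z$, which satisfies Assumption 1. For $0<\sigma<1$, let

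$$f_\sigma(z)=(1-\ell)F_r\big(\min\{1,z/\sigma\}\big)+\ell z .$$

This function satisfies Assumption 1 except for a possible corner at $\sigma$. Replacing the corner by a short tangent parabolic arc gives admissible curves that converge uniformly to $f_\sigma$ and have the same $\rho$ and $\ell$.

A drift-aware algorithm behaves identically on all these curves, and they are bounded below by $\rho$. Upper bounds on its tight ratio may therefore be proved with $f_\sigma$ itself.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be arbitrarily dependent random variables, and put $v_k=\frac1k\sum_{i<k}\xi_i$. There is a $p\in[0,1]$ such that, for all $\rho,a\in[0,1]$ and $b=1-a$,*

$$\min_{1\le k\le n}\Big\{\mathbb E\big[(1-b\xi_k)F_\rho(v_k)\big]+\frac3k\Big\}\le\phi_{\rho,a}(p)+\frac4{\Lambda_n}.$$

*Proof.* Let $\eta_k=v_{k+1}-v_k=(\xi_k-v_k)/(k+1)$, so that $|\eta_k|\le1/(k+1)$. Since $\phi_{\rho,a}(v)=(1-bv)F_\rho(v)$,

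$$\sum_{k=1}^n\frac{(1-b\xi_k)F_\rho(v_k)}{k+1}=\sum_{k=1}^n\frac{\phi_{\rho,a}(v_k)}{k+1}-b\sum_{k=1}^n\eta_kF_\rho(v_k).$$

Because $F_\rho$ is affine and $v_1=0$,

$$\sum_{k=1}^n\eta_kF_\rho(v_k)=\int_0^{v_{n+1}}F_\rho(v)\,dv-\frac{1-\rho}2\sum_{k=1}^n\eta_k^2\ge-1 .$$

Set $p=\Lambda_n^{-1}\sum_{k=1}^n\mathbb E[v_k]/(k+1)$. Take expectations, apply Jensen's inequality to $\phi_{\rho,a}$, and use $\sum_k\frac3{k(k+1)}\le3$. This gives

$$\sum_{k=1}^n\frac{1}{k+1}\Big(\mathbb E\big[(1-b\xi_k)F_\rho(v_k)\big]+\frac3k\Big)\le\Lambda_n\phi_{\rho,a}(p)+4 .$$

A minimum is at most a weighted average, which proves the lemma. ∎

### C. Proof of Theorem 3

In both parts we build instances $I_1,\dots,I_n$. We write $c_k\le1$ for the value of $\mathbb E[P]/P^*$ on $I_k$.

**Part (a).** Take $m_0=n$ and $K=2n^2$. The inference profits are $Y_j=K^{j-n}$ for $0\le j\le n$, where $Y_j$ has level $j$ for $j\ge1$. The only retraining upgrade has profit $1$ and level $1$. Let $f=F_\rho$, and let the volume be constant, scaled to $1$.

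Put $m=\lfloor T/n\rfloor$, so $T\le2nm$. Instance $I_k$ begins with phases $1,\dots,k$, where phase $i$ consists of $m$ slots of level $i$. All remaining slots have level $0$.

Let $\xi_i$ be the fraction of slots in phase $i$ in which the algorithm retrains on $I_n$. The algorithm is online, so $(\xi_1,\dots,\xi_k)$ has the same law on $I_k$.

Consider $I_k$. Throughout phase $k$,

$$z_t\le\frac{\sum_{i<k}\xi_i+1}{k}=v_k+\frac1k,$$

because retraining in every slot of the phase would make the running average increase to this value. Each of the $m(1-\xi_k)$ slots of phase $k$ without retraining therefore earns at most $Y_k(F_\rho(v_k)+1/k)$. Every other slot earns at most $Y_k/K$. Since $T/(mK)\le1/n\le1/k$,

$$\frac{\mathbb E[P]}{mY_k}\le\mathbb E\big[(1-\xi_k)F_\rho(v_k)\big]+\frac2k .$$

An offline solution can retrain before phase $k$ and use $Y_k$ throughout phase $k$. Its state in that phase is at least $1-1/k$. As $F_\rho(z)\ge z$, we get $P^*\ge mY_k(1-1/k)$. Using $c_k\le1$,

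$$c_k\le c_k\Big(1-\frac1k\Big)+\frac1k\le\mathbb E\big[(1-\xi_k)F_\rho(v_k)\big]+\frac3k .$$

Lemma 5 with $a=0$ gives the bound. If the algorithm is told neither $f$ nor $\rho$, the law of $(\xi_i)$ does not depend on $\rho$, and so neither does $p$.

**Part (b).** Take $T=m_0=n$, $\gamma=(1-\ell)/n$ and an integer $K\ge n^2/(1-\ell)$. The inference profits are $a$ and $1$, the latter at level $1$. For $1\le j\le n$, there is a retraining upgrade of profit $\gamma K^{-j}$ at level $n+1-j$. The retraining profit $1$ has level $n+1$. Let $D_{\min}=1$ and $D_{\max}=K^n$.

In $I_k$, each slot $t\le k$ has level $n+1-t$ and volume $K^t$. Later slots have level $0$ and volume $1$. The curve is $f_{\sigma_k}$, where $\sigma_1=\gamma$ and $\sigma_k=\gamma k/S_{k-1}$ for $k\ge2$. Since $S_{k-1}\ge K^{k-1}\ge k$, we have $\sigma_k\le\gamma$.

Let $\xi_t$ indicate that the algorithm retrains in slot $t$ of $I_n$. It does not see the curve, so $(\xi_1,\dots,\xi_k)$ has the same law on $I_k$.

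On $I_k$ we have $D_tx_t\le\gamma\xi_t$ for $t\le k$. Hence $z_k\le\sigma_kv_k$, and

$$f_{\sigma_k}(z_k)\le(1-\ell)F_r(v_k)+\gamma .$$

Also $y_k\le1-b\xi_k$, and the slots other than $k$ earn at most $nK^{k-1}$ in total. By the choice of $\gamma$ and $K$,

$$\frac{\mathbb E[P]}{(1-\ell)K^k}\le\mathbb E\big[(1-b\xi_k)F_r(v_k)\big]+\frac2n .$$

An offline solution can retrain maximally before slot $k$ and then take $y_k=1$. It has $z_k=\sigma_k(1-1/k)$, so $P^*\ge(1-\ell)K^k(1-1/k)$. As in part (a),

$$c_k\le\mathbb E\big[(1-b\xi_k)F_r(v_k)\big]+\frac3k .$$

Apply Lemma 5 with $r$ in place of $\rho$, and use $\phi_{r,a}(p)\le\Gamma(r,a)$. ∎

### D. Proof of Theorem 4

Take $m_0=T+1$, $K=2T^2$ and $\gamma=(1-\ell)/(2T)$. The volume is constant, scaled to $1$. The inference profits are $a$ and $1$, the latter at level $1$. For $1\le j\le T$, there is a retraining upgrade of profit $G_j=\gamma K^{j-T}$ at level $j+1$. The retraining profit $1$ has level $T+2$.

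In $I_k$, each slot $t\le k$ has level $t+1$. Later slots have level $1$, so they allow the best inference but no retraining. The curve is $f_\sigma$ with $\sigma=G_k/T$.

Let $p_t$ be the probability that the algorithm retrains in slot $t$ of $I_T$. For $t\le k$, this probability is the same on $I_k$. Put $p^\circ=(1-r)/(b+1-r)$, so that

$$1-bp^\circ=r+(1-r)p^\circ=\bar c .$$

Let $k$ be the first index with $p_k\le p^\circ$, or $k=T$ if there is none. Consider $I_k$.

We always have $z_t\le\gamma$. If $G_k$ has not been used before slot $t$, then $z_t\le G_k/K$, so $z_t/\sigma\le1/(2T)$. Therefore

$$\frac{f_\sigma(z_t)}{1-\ell}\le g_t+\frac1T,$$

where $g_t=1$ if $G_k$ was used before slot $t$, and $g_t=r$ otherwise. The upgrade $G_k$ is affordable only in slot $k$. This gives three cases.

- For $t<k$, we have $\mathbb E[y_tg_t]\le r(1-bp_t)\le r\bar c$.
- For $t=k$, we have $y_tg_t\le1$.
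- For $t>k$, we have $\mathbb E[y_tg_t]\le r+(1-r)p_k\le\bar c$.

Let $B=r(k-1)+T-k$. Summing over the slots gives $\mathbb E[P]\le(1-\ell)(\bar cB+2)$.

An offline solution can use $G_k$ in slot $k$ and the best inference in every other slot. For $t>k$ it has $z_t=G_k/(t-1)\ge\sigma$. Hence $P^*\ge(1-\ell)B$. The theorem follows from $B\ge r(T-1)$. ∎

### E. Proof of Theorem 5

Take $m_0=1$, with one retraining upgrade and one inference upgrade, both of profit $1$ and level $1$. Every slot has level $1$ and volume $1$, and $f=F_\rho$. The undominated choices are $(1,a)$ and $(0,1)$.

In a slot $t\ge2$, ORRIC retrains only if $\ell adh_t\ge1-a$, which requires $h_t\ge1/a-1$. Since $h_t\le\ln(T/(t-1))$, this forces $t-1\le sT$, where $s=e^{1-1/a}$. Thus $z_t\le\min\{1,(sT+1)/(t-1)\}$ for $t\ge2$. Each slot earns at most $\rho+z_t$, so

$$\limsup_{T\to\infty}\frac PT\le\rho+\int_0^1\min\{1,s/v\}\,dv=\rho+\frac sa .$$

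An offline solution can retrain in the first $\lceil T/2\rceil$ slots and use the best inference afterwards. Its state in the remaining slots is at least $1/2$, so $P^*\ge\lfloor T/2\rfloor/2$. Dividing the two bounds proves the theorem. ∎
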